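\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{A Topological Classification for Uniform Exact Sparse Representation Recovery with Normalized Atoms\thanks{2020 Mathematics Subject Classification: 46A55, 49N45, 41A52, 54F15. Keywords: convex optimization, extreme points, metric space, positive reach, sparsity, super-resolution.}}
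\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine which sets of extreme points allow a convex regularizer to recover uniformly, from noisy data, the sparse representation of all positive combinations of at most $n\geqslant3$ atoms. As in the theory of Carioni and Del Grande \cite{CDG}, the atoms form an arbitrary compact metric space. We assume that their measurements have unit norm. Uniform means that the admissible ratio between noise and regularization parameter, and the bound on the dual certificates, do not depend on the signal; the regularization parameter itself may have to be arbitrarily small. We prove that such recovery can be achieved if and only if the atoms form a finite disjoint union of points, arcs and circles. No smoothness is assumed, the number of measurements may be infinite, and the threshold $n=3$ is sharp.

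Two further results concern atoms that form a smooth manifold of dimension $d\geqslant2$, and need no normalization. If the derivatives of the measurements up to order two are linearly independent at one point, then no convex regularizer achieves uniform recovery of three atoms. If this holds up to order five, then the regularizer that defines the atoms fails on an open set of signals with at most $d+2$ atoms, even without noise and without any requirement of uniformity. In particular, Gaussian deconvolution by the BLASSO in the plane fails to recover the representation of some measures with at most four positive spikes.
\end{abstract}

\section{Introduction}

In this paper, we ask when convex regularization can recover the sparse representation of \emph{every} sparse signal. Let $K$ be a linear operator from a Banach space $X$ to a Hilbert space $Y$, and let $G$ be a convex, positively $1$-homogeneous functional. A signal $u_0$ is estimated from $y_0=Ku_0$, corrupted by a noise $w$, by solving
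\begin{equation}\label{P}
\inf_{u\in X}\ \frac12\|Ku-y_0-w\|^2+\lambda G(u).\tag{$\cP_\lambda(y_0+w)$}
\end{equation}
The building blocks of the solutions, or atoms, are the extreme points of $\{G\leqslant1\}$ \cite{Boyer,BC}. Suppose that $u_0$ is a positive combination of $k$ atoms. \emph{Exact sparse representation recovery} means that there are $\alpha,\lambda_0>0$ such that, for all $(\lambda,w)$ in
\[
N_{\alpha,\lambda_0}=\{(\lambda,w):0<\lambda\leqslant\lambda_0,\ \|w\|\leqslant\alpha\lambda\},
\]
the solution is unique and consists of exactly $k$ atoms, close to those of $u_0$.

Duval and Peyr\'e \cite{DP} proved this for total variation regularization of measures (BLASSO), under a non-degeneracy condition on the minimal-norm dual certificate. Carioni and Del Grande \cite{CDG} proposed a theory for general regularizers, in which the extreme points are only assumed to form a metric space; see also \cite{DDPetit} for piecewise constant images. The hypotheses of these theorems involve the unknown signal. One would like them to hold for all sparse signals at once, so that the number of atoms in a reconstruction can be trusted.

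For positive spikes on a line, much is known. They are identifiable without any separation \cite{dCG,SRR}, and for certain kernels the non-degeneracy condition always holds \cite{Duval}. Moreover, Denoyelle, Duval and Peyr\'e \cite{DDP} showed that, for suitable kernels, $\alpha$ stays bounded below and the certificates stay bounded as a cluster of spikes collapses. Only $\lambda_0$ degenerates. In higher dimension, positive spikes are still identifiable (see for instance \cite{GHJV}). Poon and Peyr\'e \cite{PP} computed the limiting precertificates of clusters and extended the recovery result of \cite{DDP} to pairs of spikes. To our knowledge, it has remained open whether the one-dimensional theory extends to more atoms for some choice of the measurements, either in $\R^d$ or on other spaces of extreme points.

We say that recovery is \emph{uniform of order $n$} if it holds for all positive combinations of at most $n$ atoms, with a common $\alpha$ and a common bound on the dual certificates (Definition \ref{def:uniform}). The threshold $\lambda_0$ may depend on the signal in any way. The atoms are \emph{normalized} if $\|Kv\|=1$ for each atom $v$, as is the case, up to scaling, in spike deconvolution. Our main result, Theorem \ref{thm:main}, is the following classification.
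\begin{quote}\itshape
Let $n\geqslant3$. A compact metric space is a set of normalized atoms with uniform recovery of order $n$, for some $K$ and $G$, if and only if it is a finite disjoint union of points, arcs and circles.
\end{quote}
For $n=2$, on the contrary, spheres of every dimension are possible. The result is an analogue of the theorem of Mairhuber and Curtis \cite{Mairhuber,Curtis}, according to which Haar systems of at least two functions exist only on compact spaces that embed in the circle. We borrow from it the idea of permuting points along a loop. Its determinant argument is not available here, since the number of measurements is unrestricted.

The proof has three steps. First, uniform recovery forces the gradient flow of the regularizer to retract nearby data onto the sparse data, with a displacement proportional to the distance. Second, the recovery of single atoms forces their measurements to form a set of positive reach. If this set is not a union of curves and points, it contains a surface that is twice differentiable at one point. Third, we rotate a triangle of size $t$ on this surface. The three atoms are permuted, while the data move only by $o(t^2)$. Together with a similar rotation of pairs, this is incompatible with the retractions.

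We then show that, on smooth manifolds of dimension $d\geqslant2$, neither a change of regularizer nor a non-uniform $\alpha$ removes the obstruction on its own. If the derivatives of the measurements up to order two are independent at one point, uniform recovery of order three is impossible for every convex regularizer (Theorem \ref{thm:convex}). If they are independent up to order five, recovery with $G$ fails on an open set of signals with at most $d+2$ atoms, even for $w=0$ (Theorem \ref{thm:nonuniform}). For these signals, no sufficient condition of the kind studied in \cite{DP,CDG} can hold.

\subsection{Outline of the paper}
Section \ref{sec:prel} fixes the setting. In Section \ref{sec:min} we define uniform recovery and construct the retractions. Section \ref{sec:local} derives the local properties of the atoms, and Section \ref{sec:main} proves the classification. Section \ref{sec:smooth} treats smooth manifolds of atoms, and Section \ref{sec:ex} gives examples. A smoothing lemma is proved in the Appendix.

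\section{Notations and Preliminaries}\label{sec:prel}

We use the setting of \cite{CDG}. The space $X$ is the dual of a separable Banach space $X_*$, and $Y$ is a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We assume that:
\begin{itemize}
\item $G:X\to[0,+\infty]$ is convex and positively $1$-homogeneous, with weak* compact sublevel sets;
\item $K:X\to Y$ is linear, weak*-to-weak continuous with pre-adjoint $K_*:Y\to X_*$, and sequentially weak*-to-strong continuous on $\dom G$.
\end{itemize}
The weak* closure $\cB$ of the set of extreme points of $\{G\leqslant1\}$ is a compact metrizable space, on which $K$ is continuous.

\begin{definition}[Atoms]
A \emph{set of atoms} is a non-empty compact set $\Omega\subset\cB$. It is \emph{normalized} if $\|Kv\|=1$ for all $v\in\Omega$.
\end{definition}

Every compact metric space $\Omega$ occurs in this way. Indeed, take $X=M(\Omega)$ and
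\begin{equation}\label{eq:mass}
G(u)=u(\Omega)\ \text{ if }u\geqslant0,\qquad G(u)=+\infty\ \text{ otherwise}.
\end{equation}
Then $\cB$ consists of $0$ and of the Dirac deltas, which we identify with the points of $\Omega$.

Let $\Sigma_k$ be the set of positive measures on $\Omega$ supported on at most $k$ points, including $0$, with the weak* topology. For $\mu=\sum_ic_i\delta_{v_i}\in\Sigma_k$ we write
\[
u_\mu=\sum_ic_iv_i,\qquad \Phi\mu=Ku_\mu,\qquad Z_k=\Phi(\Sigma_k).
\]

\begin{lemma}\label{lem:homeo}
If $\Phi$ is injective on $\Sigma_k$, then it is a homeomorphism onto $Z_k$, and the intersection of $Z_k$ with any closed ball is compact.
\end{lemma}
\begin{proof}
The probability measures in $\Sigma_k$ form a compact set on which $\Phi$ is continuous and does not vanish. Hence $\mu(\Omega)\leqslant C\|\Phi\mu\|$ on $\Sigma_k$. The preimage of a closed ball is therefore compact, and both claims follow.
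\end{proof}

\begin{lemma}[Permuting the atoms]\label{lem:loop}
Let $k\geqslant2$ and let $\Phi$ be injective on $\Sigma_k$. Let $v_1,\dots,v_k:[0,1]\to\Omega$ be paths with $v_j(1)=v_{j+1}(0)$, where the indices are taken modulo $k$. Let $H$ be the convex hull of the loop $\theta\mapsto\frac1k\sum_jKv_j(\theta)$. If $\rho:H\to Z_k$ is continuous and fixes the points of this loop, then $\rho(H)$ meets $Z_{k-1}$.
\end{lemma}
\begin{proof}
Suppose not. Since $H$ is convex, the loop is then null-homotopic in $Z_k\setminus Z_{k-1}$, which is homeomorphic to $\Sigma_k\setminus\Sigma_{k-1}$. On the latter set the support depends continuously on the measure. So $\theta\mapsto\{v_1(\theta),\dots,v_k(\theta)\}$ is a null-homotopic loop of $k$-point subsets of $\Omega$. The ordered $k$-tuples of distinct points form a covering of the space of these subsets. The lift $\theta\mapsto(v_1(\theta),\dots,v_k(\theta))$ is not closed, which is a contradiction.
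\end{proof}

\section{Minimization Problems}\label{sec:min}

\subsection{Uniform recovery}

\begin{definition}[Uniform recovery]\label{def:uniform}
The pair $(K,G)$ has \emph{uniform recovery of order $n$} on $\Omega$ if there exist $\alpha,L>0$ such that the following conditions hold.
\begin{itemize}
\item[$(i)$] $\Phi$ is injective on $\Sigma_n$, and $G(u_\mu)=\mu(\Omega)$ for all $\mu\in\Sigma_n$.
\item[$(ii)$] For every $\mu_0\in\Sigma_n\setminus\{0\}$ there is $p_0\in Y$ with $\|p_0\|\leqslant L$ and $K_*p_0\in\partial G(u_{\mu_0})$.
\item[$(iii)$] For every $1\leqslant k\leqslant n$ and $\mu_0\in\Sigma_k\setminus\Sigma_{k-1}$ there is $\lambda_0>0$ such that, for all $(\lambda,w)\in N_{\alpha,\lambda_0}$, the problem $\cP_\lambda(\Phi\mu_0+w)$ has a unique solution, and this solution is $u_\mu$ for some $\mu\in\Sigma_k\setminus\Sigma_{k-1}$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:def}
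Let $\Omega$ be open and closed in $\cB$, as the positive Dirac deltas are for the BLASSO. Then the definition is met when the source condition and the conclusions of \cite[Lemma 4.5 and Theorem 5.1]{CDG} hold for every signal, with $\alpha$ and $L$ independent of the signal. Condition $(ii)$ is automatic if the total mass is observed, that is, if some $e\in Y$ satisfies $(e,Kv)\leqslant1$ on $\cB$ with equality on $\Omega$.
\end{remark}

\subsection{Retractions onto the sparse data}

Conditions $(ii)$ and $(iii)$ still make sense if $G$ is replaced, there and in \ref{P}, by any convex functional $J:X\to\R\cup\{+\infty\}$, with $\Omega$ unchanged. Assume that $J$ satisfies them, and let $R$ be the lower semi-continuous envelope of the convex function $y\mapsto\inf\{J(u):Ku=y\}$. If $K_*p\in\partial J(u)$, then $p\in\partial R(Ku)$. By $(ii)$, $R$ is proper and its domain contains $\conv(Z_n\setminus\{0\})$.

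A solution $u$ to $\cP_\lambda(y)$ satisfies $K_*(y-Ku)/\lambda\in\partial J(u)$. Hence $Ku=\prox_{\lambda R}(y)$, where $\prox_{\lambda R}=(I+\lambda\partial R)^{-1}$ is non-expansive. Moreover $y_0=\Phi\mu_0$ equals $\prox_{\lambda R}(y_0+\lambda p_0)$. So condition $(ii)$ alone implies that every solution $u$ to \ref{P} satisfies
\begin{equation}\label{eq:rate}
\|Ku-y_0\|\leqslant L\lambda+\|w\|.
\end{equation}
In particular, under $(i)$, the atoms and coefficients in $(iii)$ converge to those of $\mu_0$ as $\lambda\to0$, by Lemma \ref{lem:homeo}.

We recall the following properties of the gradient flow $(S_s)_{s\geqslant0}$ of $R$ \cite[Proposition 2.6, Theorems 3.1 and 3.2]{Brezis}. It is a continuous semigroup of non-expansive maps on $\overline{\dom R}$, and $\partial R(S_sy)\neq\emptyset$ for $s>0$. If $\partial R(y)\neq\emptyset$ and $p$ is its element of minimal norm, then
\begin{equation}\label{eq:flow}
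\|S_sy-y\|\leqslant s\|p\|,\qquad S_\lambda y=\prox_{\lambda R}(y)+o(\lambda)\quad\text{as }\lambda\to0.
\end{equation}

\begin{proposition}\label{prop:retract}
Let $\Phi$ be injective on $\Sigma_n$, and let a convex functional $J$ satisfy $(ii)$ and $(iii)$. Set $\Lambda=2+L/\alpha$. For $1\leqslant k\leqslant n$ there is a continuous map
\[
\rho_k:\{y\in\conv(Z_n\setminus\{0\}):2\Lambda\dist(y,Z_k)<\|y\|\}\to Z_k
\]
such that $\|\rho_k(y)-y\|\leqslant\Lambda\dist(y,Z_k)$.
\end{proposition}
\begin{proof}
Let $\delta(s)=\dist(S_sy,Z_k)$ and $\tau=\delta(0)/\alpha$. Define $\rho_k(y)=S_\tau y$, which is continuous in $y$. Nearest points in $Z_k$ exist by Lemma \ref{lem:homeo}. Let $z_0$ be nearest to $y$; it is non-zero because $\delta(0)<\|y\|$. For $s\leqslant\tau$, condition $(ii)$ and \eqref{eq:flow} give
\[
\delta(s)\leqslant\|S_sy-z_0\|\leqslant\|S_sy-S_sz_0\|+\|S_sz_0-z_0\|\leqslant(\Lambda-1)\delta(0).
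\]
Hence $\|S_sy-y\|\leqslant\Lambda\delta(0)$. It also follows that $\|S_sy\|>\delta(s)$, so $0$ is not a nearest point to $S_sy$.

It remains to prove that $\delta(\tau)=0$. Let $s\in(0,\tau)$ be such that $\delta(s)>0$. Let $z\in Z_k$ be nearest to $y'=S_sy$, and set $w=\alpha\lambda(y'-z)/\delta(s)$. For small $\lambda$, condition $(iii)$ gives $\prox_{\lambda R}(z+w)\in Z_k$. By \eqref{eq:flow} and non-expansiveness,
\[
\delta(s+\lambda)\leqslant\|\prox_{\lambda R}(y')-\prox_{\lambda R}(z+w)\|+o(\lambda)\leqslant\delta(s)-\alpha\lambda+o(\lambda).
\]
So the continuous function $\delta$ has upper right derivative at most $-\alpha$ wherever it is positive in $(0,\tau)$. Since $\delta(0)=\alpha\tau$, this forces $\delta(\tau)=0$.
\end{proof}

\section{Localized properties of the atoms}\label{sec:local}

\subsection{Rotating small clusters}

We call \emph{quadratic germ} a continuous map $\gamma$ from a neighbourhood of $0\in\R^2$ to $\Omega$ such that
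\begin{equation}\label{eq:germ}
K\gamma(\xi)=a+D\xi+Q(\xi\xi^{\top})+o(|\xi|^2)\qquad\text{as }\xi\to0,
\end{equation}
where $a\in Y$, and $D$ and $Q$ are linear maps into $Y$. The next proposition shows that, under uniform recovery, some triangle in such a germ has the same data as a single atom, up to second order.

\begin{proposition}\label{prop:collapse}
Assume the hypotheses of Proposition \ref{prop:retract} with $n=3$, and let $\gamma$ be a quadratic germ. Then, for all small $t>0$, there are $\xi_1,\xi_2,\xi_3\in\R^2$ such that
\begin{equation}\label{eq:collapse}
\sum_j\xi_j=0,\qquad\frac13\sum_j|\xi_j|^2=t^2,\qquad\dist\Big(\frac13\sum_jK\gamma(\xi_j),Z_1\Big)=o(t^2).
\end{equation}
\end{proposition}
\begin{proof}
Let $\varepsilon=o(t^2)$ bound the remainder in \eqref{eq:germ} for $|\xi|\leqslant2t$. Let $\mathcal C$ be the convex set of positive semidefinite $2\times2$ matrices with trace one, and set $y_C=a+t^2Q(C)$ for $C\in\mathcal C$. Write $e(\theta)=(\cos\theta,\sin\theta)^\top$. As $t\to0$, the convex hulls considered below shrink uniformly to $a\in Z_1\setminus\{0\}$. So, for small $t$, they lie in the domains of $\rho_2$ and $\rho_3$.

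Fix $C\in\mathcal C$ and define
\[
\xi_j(\theta)=t\,(2C)^{1/2}e(\theta+2\pi j/3),\qquad j=1,2,3,\quad\theta\in[0,2\pi/3].
\]
Then $\sum_j\xi_j=0$ and $\frac13\sum_j\xi_j\xi_j^\top=t^2C$ for all $\theta$. The loop $\frac13\sum_jK\gamma(\xi_j(\theta))$ therefore stays within $\varepsilon$ of $y_C$, and so does its convex hull. Each point of the hull is within $2\varepsilon$ of $Z_3$, so $\rho_3$ moves it by at most $2\Lambda\varepsilon$. Lemma \ref{lem:loop} with $k=3$ gives
\begin{equation}\label{eq:Z2}
\dist(y_C,Z_2)\leqslant(1+2\Lambda)\varepsilon\qquad\forall C\in\mathcal C.
\end{equation}

Now consider the loop $\frac12K\gamma(te(\theta))+\frac12K\gamma(-te(\theta))$, $\theta\in[0,\pi]$, and its convex hull $H$. Every $y\in H$ is within $\varepsilon$ of some $y_C$. By \eqref{eq:Z2}, $\rho_2$ moves it by at most $\Lambda(2+2\Lambda)\varepsilon$. Lemma \ref{lem:loop} with $k=2$ provides $y\in H$ with $\rho_2(y)\in Z_1$. For the corresponding matrix $C$ we obtain $\dist(y_C,Z_1)=O(\varepsilon)$, and the vectors $\xi_j(0)$ associated with this $C$ satisfy \eqref{eq:collapse}.
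\end{proof}

\subsection{Regularity forced by the recovery of one atom}

In this subsection, $\Omega$ is normalized and $(K,G)$ has uniform recovery of order one. By $(i)$, $K$ is a homeomorphism from $\Omega$ onto $A:=K(\Omega)$. We first show that $A$ has positive reach in the sense of Federer \cite{Federer}.

\begin{lemma}\label{lem:reach}
There is $r>0$ such that every $y$ with $\dist(y,A)<r$ has a unique nearest point $\pi(y)\in A$. Moreover:
\begin{itemize}
\item[(a)] if $\dist(y,A),\dist(y',A)\leqslant s<r$, then $\|\pi(y)-\pi(y')\|\leqslant(1-s/r)^{-1}\|y-y'\|$;
\item[(b)] if a probability measure $\sigma$ on $A$ has mean $y$ and variance $V=\int\|b-y\|^2\,\mathrm d\sigma(b)<r^2$, then $\dist(y,A)\leqslant V/r$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply $(iii)$ to $\mu_0=\delta_v$, with $\lambda=\lambda_0$. For every $y$ in a ball around $Kv$, the unique solution to $\cP_\lambda(y)$ is $cv'$ with $c>0$ and $v'\in\Omega$. At $cv''$, with $v''\in\Omega$, the objective equals
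\[
\tfrac12\|y\|^2-c\,(y,Kv'')+\tfrac12c^2+\lambda c.
\]
So $Kv'$ is the unique maximizer of $(y,\cdot)$ on $A$, that is, the unique nearest point to $y$. By compactness, these balls cover $\{\dist(\cdot,A)<r\}$ for some $r>0$.

A weakly closed subset of a Hilbert space with this property satisfies
\begin{equation}\label{eq:proxreg}
(y-\pi(y),b-\pi(y))\leqslant\frac{\dist(y,A)}{2r}\|b-\pi(y)\|^2\qquad\text{for }b\in A,\ \dist(y,A)<r;
\end{equation}
see \cite{CSW} and \cite[Theorem 4.1]{PRT}. Adding this inequality for the pairs $(y,\pi(y'))$ and $(y',\pi(y))$ gives (a). For (b), let $\delta=\dist(y,A)$ and note that $\delta^2\leqslant V<r^2$. Integrating \eqref{eq:proxreg} against $\sigma$ gives $\delta^2\leqslant\frac\delta{2r}(V+\delta^2)\leqslant\delta V/r$.
\end{proof}

A \emph{simple triod} is a union of three arcs that share one endpoint and are otherwise disjoint.

\begin{lemma}\label{lem:triod}
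If $\Omega$ contains a simple triod, then there is a quadratic germ for which $D$ is injective.
\end{lemma}
\begin{proof}
We first find a small triangle with vertices in $A$ that is not thin. Let $a\in A$ be the centre of the triod and let $t>0$ be small. The three arcs meet the sphere of radius $t$ around $a$ in three distinct points. Two of them, say $b$ and $c$, subtend an angle at most $2\pi/3$ at $a$. So the angle at $b$ of the isosceles triangle $abc$ lies in $[\pi/6,\pi/2]$.

Set $s=\|b-c\|\leqslant2t$ and $y=b+\frac s{2t}(a-b)$. The triangle $ybc$ has area at least $s^2/8$ and perimeter at most $3s$, hence inradius at least $s/12$. The point $y$ is the mean of a measure on $\{a,b\}$ with variance at most $st/2$, so $\|\pi(y)-y\|\leqslant st/(2r)$ by Lemma \ref{lem:reach}(b). Therefore, for small $t$, the solid triangle $T$ with vertices $\pi(y),b,c\in A$ has diameter at most $2s$ and inradius at least $s/13$.

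By Lemma \ref{lem:reach}, $\pi$ is Lipschitz on $T$ and moves its points by at most $4s^2/r\leqslant s/26$. Let $P$ be the orthogonal projection onto the plane of $T$. The map $P\circ\pi$ moves the points of the inscribed disc by at most half its radius. By Brouwer's theorem, its image contains a disc. By the area formula, the differential of $\pi|_T$ has rank two on a set of positive measure.

Compose $\pi|_T$ with a Lipschitz map $\T^2\to T$ that sends a small triangle affinely onto $T$. We obtain a Lipschitz map $\T^2\to A$ whose differential has rank two on a set of positive measure. Lemma \ref{lem:heat} now gives a map into $A$ with the required expansion, and we compose it with the inverse of $K|_\Omega$.
\end{proof}

\section{Classification of the Sets of Atoms}\label{sec:main}

We can now prove the main result of this paper.

\begin{theorem}[Classification]\label{thm:main}
Let $n\geqslant3$ and let $\Omega_0$ be a non-empty compact metric space. The following are equivalent.
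\begin{itemize}
\item[(a)] There exist $X,Y,K,G$ as in Section \ref{sec:prel}, and a normalized set of atoms $\Omega$ homeomorphic to $\Omega_0$, on which $(K,G)$ has uniform recovery of order $n$.
\item[(b)] $\Omega_0$ is a finite disjoint union of points, arcs and circles.
\end{itemize}
If (b) holds, one can take the regularizer \eqref{eq:mass} and at most $2n+1$ measurements per component.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} By Lemma \ref{lem:reach}, two nearby points $a,b\in A$ are joined in $A$ by the path $s\mapsto\pi((1-s)a+sb)$, whose length is at most $2\|a-b\|$. So $\Omega$ is locally connected. Being compact, it has finitely many components, and each is a locally connected continuum. Such a continuum is a point, an arc or a circle unless it contains a simple triod \cite[8.40]{Nadler}.

Suppose that $\Omega$ contains a simple triod. Let $\gamma$ be the germ given by Lemma \ref{lem:triod}, and let $\xi_j$ be given by Proposition \ref{prop:collapse}. Set $\mu=\frac13\sum_j\delta_{\gamma(\xi_j)}$. By \eqref{eq:collapse} there are $c\geqslant0$ and $v\in\Omega$ with $\|cKv-\Phi\mu\|=o(t^2)$. Let $p_0$ be given by $(ii)$ for $\mu$. Using $(i)$ and $\|p_0\|\leqslant L$, we get
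\[
c=G(cv)\geqslant G(u_\mu)+(p_0,cKv-\Phi\mu)\geqslant1-o(t^2).
\]
Since $\|Kv\|=1$, it follows that $\|\Phi\mu\|\geqslant1-o(t^2)$. On the other hand, $\Phi\mu=a+O(t^2)$ is the mean of three unit vectors, so
\[
1-\|\Phi\mu\|^2=\frac13\sum_j\|K\gamma(\xi_j)-\Phi\mu\|^2=\frac13\sum_j\|D\xi_j\|^2+O(t^3).
\]
As $D$ is injective, the right-hand side is at least a positive constant times $t^2$. This is a contradiction.

\medskip
\emph{(b) implies (a).} We use the regularizer \eqref{eq:mass}, and first treat a circle or an arc. Let $\T=\R/2\pi\mathbb Z$, and let $\mathcal V$ be the space of real trigonometric polynomials of degree at most $n$. The kernel $\cos^{2n}(x/2)\in\mathcal V$ has $2n+1$ positive Fourier coefficients. So there is $\phi:\T\to Y=\R^{2n+1}$ with
\[
(\phi(x),\phi(x'))=\cos^{2n}\big((x-x')/2\big).
\]
Set $Ku=\int\phi\,\mathrm du$ and $f_q=(q,\phi(\cdot))$. The atoms are normalized. The maps $q\mapsto f_q$ and $\nu\mapsto K(\nu\,\mathrm dx)$ are isomorphisms between $Y$ and $\mathcal V$. For a suitable constant $\kappa>0$, the vector $e=K(\kappa\,\mathrm dx)$ satisfies $f_e=1$.

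Let $\Omega$ be either $\T$ or $I=[-\beta,\beta]$. If $f_q\leqslant0$ outside $I$, then
\[
(e,q)=\kappa\int_\T f_q\leqslant\kappa\big(4\beta\|f_q\|_\infty-\|f_q\|_1\big).
\]
Since all norms on $\mathcal V$ are equivalent, we can fix $\beta,c_0>0$ such that
\begin{equation}\label{eq:short}
f_q\leqslant0\text{ outside }I\quad\Longrightarrow\quad(e,q)\leqslant-c_0\|q\|.
\end{equation}
Fix $0<\alpha<\min(c_0,1)$ so small that, whenever $\|\xi\|\leqslant\alpha$, we have $e-\xi=K(\nu\,\mathrm dx)$ with $\nu\in\mathcal V$ strictly positive.

Let $\mu_0$ have the atoms $x_1,\dots,x_k\in\Omega$, where $1\leqslant k\leqslant n$. Testing with $\prod_i\sin^2((x-x_i)/2)\in\mathcal V$, and with the same product with one factor omitted, shows that $\mu_0$ is the only positive measure on $\T$ with data $K\mu_0$. This gives $(i)$. Condition $(ii)$ holds with $p_0=e$.

To prove $(iii)$, let $\lambda>0$ and $w=\lambda\xi$ with $\|\xi\|\leqslant\alpha$. Let $\mu$ be a solution, which exists by the direct method, and set
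\[
q=e-\frac{K\mu_0+w-K\mu}\lambda=K\Big(\nu\,\mathrm dx+\frac{\mu-\mu_0}\lambda\Big).
\]
The optimality conditions say that $f_q\geqslant0$ on $\Omega$ and $f_q=0$ on the support of $\mu$. We have $q\neq0$, since otherwise $\lambda\nu\,\mathrm dx+\mu$ would have the data $K\mu_0$. In particular $\mu$ has finite support.

We claim that $f_q$ has at most $2k$ zeros on $\T$, counted with multiplicity. Otherwise, by moving multiple zeros apart, we find $\tilde f\in\mathcal V$ arbitrarily close to $f_q$ with more than $2k$ sign changes. Replace each atom of $(\mu-\mu_0)/\lambda$ by a narrow rectangular bump of the same mass, and add a small element of $\mathcal V$ to $\nu$. In this way we obtain a function whose convolution with $\cos^{2n}(x/2)$ is $\tilde f$, and which is negative on at most $k$ intervals and positive elsewhere. However, convolution with $\cos^{2n}(x/2)$ does not increase the number of cyclic sign changes, by a theorem of P\'olya and Schoenberg \cite{PS}. This proves the claim.

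We deduce that $f_q$ has at most $k$ distinct zeros in $\Omega$. Zeros in the interior of $\Omega$ are at least double, so this is clear for $\Omega=\T$. For $\Omega=I$, the only alternative is that $f_q$ has $k-1$ double zeros inside $I$, simple zeros at $\pm\beta$, and no other zeros. In that case $f_q<0$ outside $I$, and \eqref{eq:short} gives the contradiction
\[
\|q\|^2=(q,e-\xi)+\frac1\lambda\int f_q\,\mathrm d(\mu-\mu_0)\leqslant(q,e-\xi)\leqslant(\alpha-c_0)\|q\|<0.
\]
Hence $\mu\in\Sigma_k$. All solutions have the same data, so $\mu$ is unique by $(i)$. Finally, $K\mu_0$ does not belong to the closed set $Z_{k-1}$, so \eqref{eq:rate} shows that $\mu\notin\Sigma_{k-1}$ for small $\lambda$.

For a point, take $Y=\R$ and $\phi=1$; the solution has mass $\max(y_0+w-\lambda,0)$. For a finite disjoint union, take the orthogonal sum of the measurement spaces and the smallest of the constants $\alpha<1$. The problem decouples over the components. On a component that $\mu_0$ does not charge, the unique solution is zero, because $|(w,K\mu)|\leqslant\alpha\lambda\mu(\Omega)$ there.
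\end{proof}

\begin{remark}
The implication from (b) to (a) is in the spirit of the results based on Chebyshev systems in \cite{SRR,Duval}. What it adds is one constant $\alpha$ for all configurations, including those that contain the endpoints of an arc. In the opposite implication, no differentiable structure on $\cB$ is assumed. The structure used in the proof is produced by the recovery property itself.
\end{remark}

\section{Smooth Manifolds of Atoms}\label{sec:smooth}

In this section the atoms need not be normalized. Let $O\subset\R^d$ be an open ball centred at $0$, with $d\geqslant2$. Let $v$ be a homeomorphism from $O$ onto an open subset of $\cB$, and set $\phi(x)=Kv(x)$. We say that $\phi$ satisfies $(I_m)$ if the vectors $\partial^\beta\phi(0)$, $|\beta|\leqslant m$, are linearly independent. Assumptions of this type are customary in the study of clusters \cite{DDP,PP}.

\subsection{Arbitrary convex regularizers}

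\begin{theorem}\label{thm:convex}
Assume that $\phi$ is of class $C^2$ and satisfies $(I_2)$. Let $\Omega\supset v(O)$ be a set of atoms such that $\Phi$ is injective on $\Sigma_3$. Then no convex functional $J:X\to\R\cup\{+\infty\}$ satisfies conditions $(ii)$ and $(iii)$ of Definition \ref{def:uniform} with $n=3$, for any $\alpha,L>0$.
\end{theorem}
\begin{proof}
Otherwise, apply Proposition \ref{prop:collapse} to the restriction of $v$ to the first coordinate plane. We obtain $c_t\geqslant0$, $v_t\in\Omega$ and positive semidefinite $2\times2$ matrices $C^t$ of trace one such that
\[
c_tKv_t=\phi(0)+\frac{t^2}2\sum_{i,j=1}^2C^t_{ij}\partial_i\partial_j\phi(0)+o(t^2).
\]
By Lemma \ref{lem:homeo}, $c_t\to1$ and $v_t=v(x_t)$ with $x_t\to0$. Expanding the left-hand side, we get
\[
(c_t-1)\phi(0)+x_t\cdot\nabla\phi(0)-\frac{t^2}2\sum_{i,j=1}^2C^t_{ij}\partial_i\partial_j\phi(0)=o\big(|c_t-1|+|x_t|+t^2\big),
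\]
which contradicts $(I_2)$.
\end{proof}

\subsection{Recovery without uniform constants}

We return to the regularizer $G$ and drop every requirement of uniformity.

\begin{theorem}\label{thm:nonuniform}
Assume that $\phi$ is of class $C^\infty$ and satisfies $(I_5)$. Then there are $n\in\{d+1,d+2\}$ and a non-empty open set of configurations $(x^1,\dots,x^n)$ of distinct points of $O$ with the following property. Let $u_0=\sum_ic^iv(x^i)$ with arbitrary $c^i>0$. Let $\lambda_j\to0^+$ and $\|w_j\|/\lambda_j\to0$. Then there is no sequence of solutions $u_j$ to $\cP_{\lambda_j}(Ku_0+w_j)$ of the form
\begin{equation}\label{eq:seq}
u_j=\sum_{i=1}^nc_j^iv(x_j^i),\qquad G(u_j)=\sum_{i=1}^nc_j^i,\qquad c_j^i\to c^i,\quad x_j^i\to x^i.
\end{equation}
\end{theorem}

The proof uses the precertificates of \cite{DP} and, as in \cite{DDP,PP}, their limits along clusters. Let $\cE$ be a finite-dimensional space of finitely supported distributions on $O$. We call $\cE$ \emph{admissible} if $\ell\mapsto\ell(\phi)$ is injective on $\cE$. In that case there is a unique $p_\cE\in\cE\phi:=\{\ell(\phi):\ell\in\cE\}$ such that
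\[
f_\cE:=1-(p_\cE,\phi(\cdot))
\]
is annihilated by $\cE$. Given a basis $(\ell_i)$, we have $p_\cE=\sum_ia_i\ell_i(\phi)$, where the $a_i$ solve the Gram system $(p_\cE,\ell_i(\phi))=\ell_i(1)$. We use three elementary facts.
\begin{itemize}
\item[(F1)] Let $\cE\subset\cE'$ be admissible. If $\cE'$ annihilates $f_\cE$, or if $p_{\cE'}\in\cE\phi$, then $p_\cE=p_{\cE'}$.
\item[(F2)] Suppose that a basis of $\cE_t$ converges, when evaluated on $\phi$ and on $1$, to a basis of an admissible space $\cE$. Then $\cE_t$ is eventually admissible and $p_{\cE_t}\to p_\cE$.
\item[(F3)] If the basis depends smoothly on a parameter $s$, then $\frac{\mathrm d}{\mathrm ds}\|p_\cE\|^2=2\sum_ia_i\dot\ell_i(f_\cE)$.
\end{itemize}
The first two follow from the Gram system. For the third, differentiate $\ell_i(f_\cE)=0$ to obtain $(\dot p_\cE,\ell_i(\phi))=\dot\ell_i(f_\cE)$.

Let $\cT_k(x)$ be the span of the derivatives of order at most $k$ at $x$. For a finite set $S$, let $\cE_S=\sum_{x\in S}\cT_1(x)$. The next lemma is essentially due to Duval and Peyr\'e \cite{DP}.

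\begin{lemma}\label{lem:necessary}
Let $S=\{x^1,\dots,x^n\}$, and let $\cE_S$ be admissible. If solutions as in \eqref{eq:seq} exist, then $f_{\cE_S}\geqslant0$ on $O$.
\end{lemma}
\begin{proof}
Let $p_j=(Ku_0+w_j-Ku_j)/\lambda_j$. Since $K_*p_j\in\partial G(u_j)$ and $G(u_j)=\sum_ic_j^i$, we have $(p_j,\phi)\leqslant1$ on $O$, with equality at each $x_j^i$. Let $\Gamma$ be the operator with columns $\phi(x^i),\nabla\phi(x^i)$, and define $\Gamma_j$ likewise with the points $x_j^i$. Then $\Gamma_j^*p_j=b$, where $b$ consists of the values $1$ and the gradients $0$.

Let $\Delta_j$ be the vector with entries $c_j^i-c^i$ and $c^i_j(x_j^i-x^i)$. Taylor's formula gives
\[
p_j=-\Gamma\Delta_j/\lambda_j+o(|\Delta_j|/\lambda_j)+o(1).
\]
Apply $\Gamma_j^*$. Since $\Gamma^*\Gamma$ is invertible, $\Delta_j/\lambda_j$ is bounded and converges to $-(\Gamma^*\Gamma)^{-1}b$. Therefore $p_j\to p_{\cE_S}$, and the inequality $(p_j,\phi)\leqslant1$ passes to the limit.
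\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonuniform}]
We begin with the limits of two colliding points. Let $x=z+r\omega$ with $|\omega|=1$, and let $\partial_\perp^\beta$ denote derivatives in orthonormal coordinates on $\omega^\perp$. The space $\cT_k(x)+\cT_l(z)$ has a basis consisting of Newton divided differences of the $\partial_\perp^\beta$ along the line through $x$ and $z$. As $r\to0$, this basis converges, uniformly in the choice of coordinates and locally uniformly in $z$, to a basis of
\[
\cL_{k,l}(z,\omega)=\operatorname{span}\big\{\partial_\omega^j\partial_\perp^\beta\text{ at }z:\ 0\leqslant j<(k+1-|\beta|)_++(l+1-|\beta|)_+\big\}\subset\cT_{k+l+1}(z).
\]
By $(I_5)$, we may thus shrink $O$ so that $\cT_5(x)$, $\cT_3(x)+\cT_1(z)$ and $\cT_2(x)+\cT_2(z)$ are admissible for all $x\neq z$ in $O$.

The configurations $S$ for which $\cE_S$ is admissible and $f_{\cE_S}$ takes a negative value form an open set. By Lemma \ref{lem:necessary}, it is enough to find one. Assume by contradiction that $f_{\cE_S}\geqslant0$ on $O$ whenever $S\subset O$ has $d+1$ or $d+2$ points and $\cE_S$ is admissible. Write $p_x,f_x$ for the vector and the function associated with $\cT_2(x)$, and $p_{x,z},f_{x,z}$ for those associated with $\cT_2(x)+\cT_1(z)$.

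\medskip
\emph{Step 1: $f_x$ and $f_{x,z}$ are non-negative and are annihilated by $\cT_3(x)$.}
Let $\cF$ be $\{0\}$ or $\cT_1(z)$. Let $V\subset\R^d$ be the set of vertices of a $d$-simplex, with barycentric coordinates $b_0,\dots,b_d$. The products of $b_i^2$ with affine functions show that no non-zero element of $\cE_V$ annihilates all polynomials of degree at most three. Also, a polynomial of degree at most two that is annihilated by $\cE_V$ is zero, since its gradient is affine and vanishes on $V$. So $\cE_V$ has a basis consisting of functionals $\ell_\beta$, $|\beta|\leqslant2$, dual to the monomials of degree at most two, together with functionals $m_i$ that annihilate these monomials. For smooth $g$ and $t\to0$,
\[
t^{-|\beta|}\ell_\beta\big(g(x+t\,\cdot)\big)\to\partial^\beta g(x)/\beta!,\qquad t^{-3}m_i\big(g(x+t\,\cdot)\big)\to m_i(g_3),
\]
where $g_3$ is the cubic term of the Taylor expansion of $g$ at $x$. The limits are linearly independent, and they span a space $\cE^V$ with $\cT_2(x)\subset\cE^V\subset\cT_3(x)$.

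Apply (F2) to $\cE_{x+tV}+\cF$. By our assumption, $f_{\cE^V+\cF}\geqslant0$. Its derivatives up to order two vanish at $x$, so those of order three vanish as well. By (F1), $p_{\cE^V+\cF}=p_{\cT_3(x)+\cF}$ for every $V$.

Write this vector as $\ell(\phi)$ with $\ell\in\cT_3(x)+\cF$, and let $\ell_3$ be the part of $\ell$ of order three, viewed as a functional on cubic forms. For every $V$, it is a combination of the $m_i$. The polynomial $b_0b_1b_2$ is annihilated by $\cE_V$, because at least two of its factors vanish at each vertex. Hence $\ell_3$ annihilates the product of the linear parts of $b_0,b_1,b_2$. As $V$ varies, these products approximate a non-zero multiple of the cube of any linear form. Cubes span the cubic forms, so $\ell_3=0$. By (F1), $p_{\cT_3(x)+\cF}=p_{\cT_2(x)+\cF}$, which proves the claim.

\medskip
\emph{Step 2: $E(x,z):=\|p_{x,z}\|^2$ is constant.}
By (F3) and Step 1, $\nabla_xE=0$. Since $O\setminus\{z\}$ is connected, $E=E(z)$. Let $x=z+r\omega$ and $r\to0$. By (F2) and Step 1, $p_{x,z}$ converges both to $p_{\cL_{2,1}(z,\omega)}$ and to $p_{\cL_{3,1}(z,\omega)}$. So $E(z)=\|p_{\cL_{2,1}(z,\omega)}\|^2$, and $\cL_{3,1}(z,\omega)$ annihilates $f_{\cL_{2,1}(z,\omega)}$. Composing an element of $\cL_{2,1}(z,\omega)$ with $\partial_\omega$ gives an element of $\cL_{3,1}(z,\omega)$. Thus (F3) yields $\partial_\omega E(z)=0$ for every $\omega$.

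\medskip
\emph{Step 3: $p_{x,z}$ involves no derivative at $z$.}
Write
\[
p_{x,z}=\ell(\phi)+a\,\phi(z)+b\cdot\nabla\phi(z),\qquad\ell\in\cT_2(x),
\]
where $\ell,a,b$ depend smoothly on $(x,z)$. By (F3) and Step 2,
\begin{equation}\label{eq:kernel}
\nabla^2f_{x,z}(z)\,b(x,z)=0\qquad\forall x\neq z.
\end{equation}
Suppose that $h=b(x,z)\neq0$ for some $x\neq z$. Let $f=f_{x,z}$, and let a dot denote the derivative at $s=0$ along $s\mapsto(x,z+sh)$. Then $\dot f=-(\dot p,\phi)$ and
\begin{equation}\label{eq:pdot}
\dot p\in\partial_h^2\phi(z)+\big(\cT_2(x)+\cT_1(z)\big)\phi.
\end{equation}
In particular $\dot p\neq0$, because $\cT_2(x)+\cT_2(z)$ is admissible. Differentiating the interpolation conditions shows that $\cT_2(x)$ annihilates $\dot f$, and that
\[
\dot f(z)=-\partial_hf(z)=0,\qquad\nabla\dot f(z)=-\nabla^2f(z)h=0.
\]
Differentiating \eqref{eq:kernel} and taking the scalar product with $h$ gives $\partial_h^2\dot f(z)=-\partial_h^3f(z)$. This is zero, since $s\mapsto f(z+sh)$ is non-negative and its derivatives up to order two vanish at $0$. By \eqref{eq:pdot}, $\dot p$ is orthogonal to itself, a contradiction. Hence $b\equiv0$.

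\medskip
\emph{Step 4: conclusion.}
Let $\Pi_x$ be the orthogonal projection onto $(\cT_2(x)\phi)^\perp$. By Step 1, $p_{x,z}-p_x$ is orthogonal to $\cT_3(x)\phi$. By Step 3, it therefore equals $a\,\Pi_x\phi(z)$. For $z=x+r\omega$ we obtain
\[
0=a\,\big(\Pi_x\phi(z),\partial_\omega^3\phi(x)\big)=a\Big(\frac{r^3}6\|\Pi_x\partial_\omega^3\phi(x)\|^2+O(r^4)\Big).
\]
So $a=0$ and $p_{x,z}=p_x$ for all $x\neq z$ in a smaller ball $O'$. Thus $f_x$ vanishes identically on $O'$ for every $x\in O'$. For $x,x'\in O'$, the vector $p_x-p_{x'}$ is then orthogonal to $\phi$ and to all its derivatives on $O'$, hence to itself. Therefore
\[
p_x=\sum_{|\beta|\leqslant2}a_\beta(x)\,\partial^\beta\phi(x)
\]
is constant on $O'$. It is non-zero, as $(p_x,\phi(x))=1$. Let $m$ be the largest order $|\beta|$ for which some $a_\beta$ is not identically zero on $O'$, and differentiate with respect to $x_1$. The terms of order $m+1$ are $a_\beta\,\partial_1\partial^\beta\phi$ with $|\beta|=m$. Since $\cT_3(x)$ is admissible, these $a_\beta$ vanish, contradicting the choice of $m$.
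\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Pairs of spikes on a sphere}

We show that the assumption $n\geqslant3$ in Theorem \ref{thm:main} cannot be weakened.

\begin{proposition}
For every $d\geqslant1$, the sphere $\mathbb S^d$ is a normalized set of atoms with uniform recovery of order two, for the regularizer \eqref{eq:mass} and a suitable $K$.
\end{proposition}
\begin{proof}
Let $Y$ be the space of symmetric matrices of size $d+2$, with the Frobenius product. For $x\in\mathbb S^d$, set $z(x)=(1,x)/\sqrt2$ and $K\delta_x=z(x)z(x)^\top$. Let $E=I-2e_0e_0^\top$, where $e_0$ is the first basis vector. The null lines of the quadratic form $E$ are exactly those spanned by the vectors $z(x)$, and a plane contains at most two of them. A positive measure $\mu$ is supported where $z(x)$ lies in the range of $K\mu$. This gives $(i)$, and shows that no other positive measure has the data of an element of $\Sigma_2$. Condition $(ii)$ holds with $p_0=I$.

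Let $\mu_0$ have $k\in\{1,2\}$ atoms, let $y_0=K\mu_0$, and let $w=\lambda\xi$ with $\|\xi\|\leqslant1/4$. For $|\sigma|\leqslant1/2$ the matrix $H=\xi-I-\sigma E$ is negative definite. Hence, for small $\lambda$ and uniformly in $\xi$ and $\sigma$, the positive part $W_\sigma$ of $y_0+\lambda H$ has rank $k$, and
\[
W_\sigma=y_0+\lambda\,TH+O(\lambda^2),\qquad TH:=H-(I-P)H(I-P),
\]
where $P$ is the orthogonal projection onto the range of $y_0$. Therefore
\[
(E,W_\sigma)=\lambda\big[(TE,\xi)-\tr(PE)-\sigma\|TE\|^2\big]+O(\lambda^2),\qquad\|TE\|^2=2k-\|PEP\|^2.
\]
If $k=1$, then $PEP=0$. If $k=2$, the non-zero eigenvalues of $PEP$ are $1$ and $-\theta$, with $\theta\in(0,1]$. In both cases
\[
\tfrac12\|TE\|^2-|\tr(PE)|\geqslant\tfrac12>\tfrac{\sqrt3}4\geqslant|(TE,\xi)|.
\]
By the intermediate value theorem, for small $\lambda$ we can choose $\sigma$ such that $(E,W_\sigma)=0$.

The matrix $W_\sigma$ is the unique minimizer of $\frac12\|W-y_0-w\|^2+\lambda\tr W+\lambda\sigma(E,W)$ over positive semidefinite matrices. At $W=K\mu$, this function is the objective of \ref{P}. It remains to check that $W_\sigma$ is the data of a measure with $k$ atoms. For $k=1$, its range is a null line. For $k=2$, its range is close to that of $y_0$, so it is spanned by two null vectors $z_1,z_2$ with $z_1^\top Ez_2\neq0$. Write $W_\sigma=c_1z_1z_1^\top+c_2z_2z_2^\top+c(z_1z_2^\top+z_2z_1^\top)$. The equation $(E,W_\sigma)=0$ gives $c=0$, and then $c_1,c_2>0$. So $(iii)$ holds with $\alpha=1/4$.
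\end{proof}

\subsection{Radon measures and deconvolution in dimension at least two}

Let $d\geqslant2$ and $X=M(\T^d)$, let $G$ be the total variation norm, and let $K$ be the convolution with a kernel $\psi$ of unit norm in $Y=L^2(\T^d)$. The positive Dirac deltas form a normalized set of atoms homeomorphic to $\T^d$. By Theorem \ref{thm:main}, uniform recovery of three positive spikes is impossible for every such kernel, whether it is rough, smooth or band-limited.

Suppose also that $\psi$ is smooth and that its Fourier coefficients do not vanish on $\{-3,\dots,3\}^d$. No non-zero polynomial of degree at most five vanishes on this grid, so $(I_5)$ holds. The data determine the integrals of the functions $\prod_{i=1}^k\sum_{j=1}^d\sin^2((x_j-x^i_j)/2)$ for $k\leqslant3$, so $\Phi$ is injective on $\Sigma_3$. Hence Theorems \ref{thm:convex} and \ref{thm:nonuniform} apply.

They also apply to measures on a cube in $\R^d$, convolved with a non-zero Schwartz kernel and observed in $L^2(\R^d)$. Indeed, the Fourier transform of the kernel is non-zero on an open set, so the convolution is injective on compactly supported distributions. For Gaussian blur in the plane, in particular, every disc in the domain contains an open set of configurations of at most four positive spikes whose representation the BLASSO does not recover as $\lambda\to0$, for any amplitudes and even with $w=0$.

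\section{Conclusions and future perspectives}

Theorem \ref{thm:main} shows that, for normalized atoms, uniform recovery of three or more atoms is a one-dimensional phenomenon. On other spaces of extreme points, a recovery theorem must restrict the signals, for instance by a separation condition, or allow its constants to degenerate. Under the hypotheses of Theorem \ref{thm:nonuniform}, the signals must be restricted in any case.

Several questions remain open. We do not know the classification for atoms that are not normalized, since Lemma \ref{lem:reach} relies on the normalization. We also do not know whether Theorem \ref{thm:nonuniform} holds without its smoothness and independence assumptions, or whether $d+2$ can be replaced by $4$ in every dimension. Finally, our results do not exclude a convex regularizer other than $G$ that recovers all signals with at most $n$ atoms, with constants depending on the signal.

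\appendix
\section{Appendix: Complements to Section \ref{sec:local}}

The following lemma improves a Lipschitz surface in a set of positive reach, which may be infinite-dimensional. We alternate heat flow and projection, as in diffusion-generated schemes \cite{RMXO}. Recall that Lipschitz maps from $\T^2$ to a Hilbert space are differentiable almost everywhere.

\begin{lemma}\label{lem:heat}
Let $A\subset Y$ be a compact set that satisfies the conclusions of Lemma \ref{lem:reach}. Suppose that $F_0:\T^2\to A$ is Lipschitz and that its differential has rank two on a set of positive measure. Then there are a Lipschitz map $F:\T^2\to A$, a point $x$, and linear maps $D,Q$ with $D$ injective, such that
\[
F(x+\xi)=F(x)+D\xi+Q(\xi\xi^\top)+o(|\xi|^2).
\]
\end{lemma}
\begin{proof}
We may assume that $Y$ is separable, and we give $\T^2$ unit mass. Let $\ell$ be the Lipschitz constant of $F_0$, and set $M=16\ell^2/r$. Fix $0<\tau\leqslant r/(2M)$ and an even integer $N$, and let $h=\tau/N$. With $P_s=e^{s\Delta}$, define
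\[
H_0=F_0,\qquad H_{k+1}=P_h(\pi\circ H_k).
\]
We claim that, for $k\leqslant N$,
\begin{equation}\label{eq:induction}
\sup_x\dist(H_k(x),A)\leqslant Mh,\qquad\operatorname{Lip}(\pi\circ H_k)\leqslant\ell(1-Mh/r)^{-k}\leqslant2\ell.
\end{equation}
The last inequality is Bernoulli's, and the claim is clear for $k=0$. Assume it for some $k<N$. The heat kernel at time $h$ in the plane has second moment $4h$. So $H_{k+1}(x)$ is the mean of a probability measure on $A$ with variance at most $16\ell^2h=Mrh<r^2$, and Lemma \ref{lem:reach}(b) gives the first bound. The second follows from Lemma \ref{lem:reach}(a), since $P_h$ does not increase Lipschitz constants.

Let $g_k=(\pi\circ H_k-H_k)/h$, so that $\|g_k\|_\infty\leqslant M$. Then
\[
R_k:=H_k-P_{kh}F_0=h\sum_{j<k}P_{(k-j)h}\,g_j,\qquad\|R_k\|_\infty\leqslant M\tau.
\]
For every frequency $\omega$ we have $\sum_{i\geqslant1}h|\omega|^2e^{-ih|\omega|^2}\leqslant1$. Young's inequality in the index $k$ and Parseval's identity therefore give
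\[
\sum_{k=1}^N\|\Delta R_k\|_{L^2}^2\leqslant\sum_{j=0}^{N-1}\|g_j\|_{L^2}^2\leqslant NM^2.
\]
Choose $k\in(N/2,N]$ such that $\|\Delta R_k\|_{L^2}\leqslant2M$. Integration by parts gives $\|\nabla R_k\|_{L^2}^2\leqslant2M^2\tau$.

Let $N\to\infty$. By \eqref{eq:induction} and the Arzel\`a--Ascoli theorem, along a subsequence $kh\to s\in[\tau/2,\tau]$ and $H_k$ converges uniformly to a Lipschitz map $F_\tau:\T^2\to A$. By lower semi-continuity,
\[
\|\Delta(F_\tau-P_sF_0)\|_{L^2}\leqslant2M,\qquad\|\nabla(F_\tau-P_sF_0)\|_{L^2}^2\leqslant2M^2\tau.
\]
So $F_\tau\in H^2(\T^2;Y)$, and $\nabla F_\tau\to\nabla F_0$ in $L^2$ as $\tau\to0$. Having rank at most one is a closed condition. Hence, for some $\tau$, the differential of $F=F_\tau$ has rank two on a set of positive measure. Choose a point $x$ of this set that is an $L^2$-Lebesgue point of $\nabla^2F$.

The expansion at $x$ follows as in \cite{CZ}. Let $U(\xi)=F(x+\xi)-\frac12\nabla^2F(x)[\xi,\xi]$. By the Poincar\'e and Sobolev inequalities in dimension two, applied to the coordinates in an orthonormal basis of $Y$, there are affine maps $a_t$ such that
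\[
\sup_{|\xi|\leqslant t}\|U(\xi)-a_t(\xi)\|\leqslant Ct\,\|\nabla^2U\|_{L^2(\{|\xi|\leqslant t\})}=o(t^2).
\]
The constant terms of $a_t$ and $a_{t/2}$ thus differ by $o(t^2)$, and their linear parts by $o(t)$. Summing over dyadic scales gives a single affine map $a_0$ with $U(\xi)-a_0(\xi)=o(|\xi|^2)$. Its linear part is the differential of $F$ at $x$, which is injective.
\end{proof}

\end{document}
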